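# Size-Independent Identification of FitzHugh–Nagumo Networks with Unknown Couplings: Possible for Voltage Coupling, Impossible for Every Other Coupling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the parameters of $N$ diffusively coupled FitzHugh–Nagumo neurons can be estimated with an accuracy independent of $N$. All membrane potentials are recorded for a time $T$, with an unknown common scale and with errors at most $\delta$. The graph is undirected, and neither the graph nor the coupling coefficients are known. We assume that the parameters lie in a compact set, that the trajectory is bounded, and that its activity (the root mean square of a filtered derivative) is bounded below. If the neurons are coupled through their potentials only, an explicit estimator has error $O(\delta+1/T)$, uniformly in $N$, the graph and the coupling strength. Persistent excitation is not assumed. If any other entry of the $2\times2$ coupling matrix may be nonzero, no estimator has this property. Near any parameter vector with an exponentially stable limit cycle, we construct two oscillating networks whose parameters differ by a fixed amount while all their potentials differ by at most $C(1+t)e^{-\eta N}$. If the coupling enters only the recovery equation, the two networks can share their coupling matrix, and for a generic such matrix both oscillations are orbitally stable.

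## 1 Introduction

A neuron model can explain a recording only after its parameters have been fitted. For the FitzHugh–Nagumo (FHN) model this is harder in a network than in a single cell, because the couplings are rarely known and the nodes may be many. One would like a guarantee that depends on neither.

Rybalko and Fradkov (2025), extending their two-neuron result (2023), sum the equations over the nodes. The diffusive couplings cancel, and the speed-gradient method is applied to the resulting regression. They prove convergence when the regressor is persistently exciting (PE) and the coupling strength is below a threshold. Their algorithm uses neither the graph nor the $2\times2$ coupling matrix, allows all four entries of that matrix, and has an order independent of $N$. The theorem is asymptotic and has no additive noise. It leaves open whether the *accuracy* can also be independent of $N$.

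Nechaeva and Plotnikov (2026) treat one neuron with known $\varepsilon$. They bound the error linearly in the noise under PE, and verify PE for a periodic voltage. They also cite work on networks with bounded disturbances (Rybalko and Fradkov 2026), which I have not seen. Angulo et al. (2015) and Gill and Li (2025) study limits of network identification, with the interconnections as the unknown.

We answer the question for each pattern of permitted entries of the coupling matrix. For voltage coupling alone, both hypotheses of Rybalko and Fradkov can be replaced by boundedness and a lower bound on activity, and the error is uniform in $N$ (Theorem 1). For every other pattern, and in particular for their general model, uniformity is impossible even when each potential is used separately (Theorem 2, which assumes a stable limit cycle).

The estimator removes a symmetric coupling by taking the imaginary part of a cross-spectrum. Related uses of this device appear in EEG analysis (Nolte et al. 2004) and in graph reconstruction for known linear nodes (Shahrampour and Preciado 2013). The link between excitation and the number of spectral lines is due to Boyd and Sastry (1986). Our step is to show, uniformly over all graphs, that the cubic term supplies enough lines. The examples use rotating waves, whose stability under weak coupling is a classical subject (Ermentrout 1985; Wiley et al. 2006). Our step there is to make the graph or the coupling imitate a change of the neuron's own parameters.

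## 2 FHN neural network model

Consider, for $k=1,\dots,N$,
$$
\dot u_k=u_k-u_k^3/3-v_k+I_{ext}+U_k,\qquad \dot v_k=\varepsilon(u_k-a-bv_k)+V_k,
$$
$$
\binom{U_k}{V_k}=\sigma\sum_jA_{kj}B\binom{u_j-u_k}{v_j-v_k},\qquad B=\begin{pmatrix}B_{uu}&B_{uv}\\B_{vu}&B_{vv}\end{pmatrix}.
$$
Here $A$ is the adjacency matrix of an undirected graph with Laplacian $L$, $\sigma>0$, and $I_{ext}$ is known. The sensors read $y_k=cu_k$ with unknown $c>0$. With $w_k=c(v_k-I_{ext})$ and $x_k=(y_k,w_k)$,
$$
\dot x_k=f_\vartheta(x_k)+\sigma\sum_jA_{kj}B(x_j-x_k),\qquad f_\vartheta(y,w)=\binom{y-\gamma y^3-w}{\varepsilon y-\beta w-\mu},\tag{1}
$$
where
$$
\vartheta=(\gamma,\beta,\varepsilon,\mu)=\bigl(1/(3c^2),\ \varepsilon b,\ \varepsilon,\ c\varepsilon(a+bI_{ext})\bigr).
$$
Estimating $\vartheta$ is equivalent to estimating $(a,b,c,\varepsilon)$.

Fix a compact box $\mathcal P\subset(0,\infty)^3\times\mathbb R$ and a number $R$. A *record* is a solution of (1) on $[0,T]$, $T\ge1$, with $\vartheta\in\mathcal P$ and $|y_k|,|w_k|\le R$. An estimator receives measurable signals $y_k^{\rm m}$ with $|y_k^{\rm m}(t)-y_k(t)|\le\delta\le1$.

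On $\mathbb C^N$ we use $\langle f,g\rangle=N^{-1}\sum_kf_k\bar g_k$ and its norm. Powers of vectors are taken componentwise. Let $Y$ and $Q$ be $y$ and $y^3$ extended by zero outside $[0,T]$. With $p=d/dt$ and zero initial filter states, put
$$
Y_j=\frac{p^j}{(p+1)^4}Y,\qquad Q_j=\frac{p^j}{(p+1)^4}Q,
$$
$$
M_j=\frac1T\int_0^\infty\|Y_{j+1}\|^2dt,\qquad S_j=\frac1T\int_0^\infty\langle Q_j,Y_{j+1}\rangle\,dt,\qquad j=0,\dots,3.\tag{2}
$$
The *activity* of the record is $\alpha=\sqrt{M_0}$. For a periodic solution with frequency $\omega$ and Fourier coefficients $y^{(n)}$,
$$
\alpha^2=\sum_n\frac{n^2\omega^2}{(1+n^2\omega^2)^4}\|y^{(n)}\|^2+O(1/T).\tag{3}
$$
Some activity is necessary, since a network at rest does not determine $\vartheta$.

**Remark 1.** If $B=\operatorname{diag}(B_{uu},0)$ with $B_{uu}\ge0$, boundedness is a condition on the initial data only. For large $R_1$, the set $|y_k|\le R_1$, $|w_k|\le(\varepsilon R_1+|\mu|+1)/\beta$ is forward invariant for every graph and every $\sigma$.

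## 3 Identification of networks with voltage coupling

Let $\langle\!\langle\cdot\rangle\!\rangle$ denote the average over the nodes and over $[0,T]$. Compute the following four expressions from the measured signals:
$$
\begin{aligned}
&M_{j+1}+(\beta^2-\varepsilon)M_j+\gamma S_{j+1}+\gamma\beta^2S_j,\qquad j=0,1,2,\\
&\mu-(\varepsilon-\beta)\langle\!\langle y\rangle\!\rangle-\beta\gamma\langle\!\langle y^3\rangle\!\rangle .
\end{aligned}\tag{4}
$$
Let $\hat\vartheta\in\mathcal P$ minimize the sum of their squares. The first three form a linear regression for $\zeta=(\beta^2-\varepsilon,\gamma,\gamma\beta^2)$.

**Theorem 1.** *There are an absolute constant $q_0$ and a constant $C=C(\mathcal P,R)$ with the following property. Let $B=\operatorname{diag}(B_{uu},0)$. For every $N$, every undirected graph with nonnegative weights, all $\sigma$ and $B_{uu}$, and every record with activity $\alpha>0$,*
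$$
|\hat\vartheta-\vartheta|\le C\alpha^{-q_0}(\delta+1/T).
$$

The proof is in Appendix A.

**Remark 2.** Theorem 1 covers trajectories on which the summed signals carry too little information. Take $\mu=0$, $N=2$ and an oscillation with $x_2=-x_1$; this subspace is invariant. Then $\sum y_k=\sum y_k^3=0$, so the regressor of Rybalko and Fradkov is not PE, whereas (3) has a positive limit. The price is two filters per node. We also do not claim exponential convergence in $T$.

## 4 Networks that cannot be told apart

From now on, let $\vartheta_0=(\gamma_0,\beta_0,\varepsilon_0,\mu_0)$ be an interior point of $\mathcal P$ at which the isolated neuron has an exponentially orbitally stable limit cycle. This is the usual regime of tonic spiking. Let the cycle lie in $|y|,|w|<R$, and fix $\alpha_0>0$ below its limiting activity (3).

**Theorem 2.** *Let the matrices $B,\tilde B$ satisfy one of the following conditions.*

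*(a) $\tilde B_{uu}=B_{uu}$ and $(\tilde B_{vv},\,\tilde B_{vu}-\varepsilon_0\tilde B_{uv})\ne(B_{vv},\,B_{vu}-\varepsilon_0B_{uv})$.*

*(b) $\tilde B=B\ne0$ and $B_{uu}=B_{uv}=0$.*

*Then there are positive constants $\kappa,\eta,C,N_0,T_0$ and an integer $d\ge1$ such that the following holds for every multiple $N\ge N_0$ of $d$. There are two networks on connected simple graphs with $N$ nodes and $\sigma=\kappa/N$, one with $(\vartheta_0,B)$ and the other with $(\tilde\vartheta,\tilde B)$. They have periodic solutions that are records with activity at least $\alpha_0$ for all $T\ge T_0$, and*
$$
|\tilde\vartheta-\vartheta_0|\ge\eta,\qquad \max_k|y_k(t)-\tilde y_k(t)|\le C(1+t)e^{-\eta N}\quad(t\ge0).\tag{5}
$$
*In case (a), $d=1$ and both graphs are complete. In case (b), both solutions are exponentially orbitally stable for all $B$ outside one line in the $(B_{vu},B_{vv})$-plane.*

For a nonempty set $\Pi\subset\{uu,uv,vu,vv\}$, consider all records with activity at least $\alpha_0$, on connected simple graphs with $N$ nodes, with any $\sigma>0$ and any $B$ that vanishes outside $\Pi$. Let $\mathcal R_\Pi(N,T,\delta)$ be the infimum, over all estimators, of the worst-case error on this class.

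**Corollary 3.** *There are constants $C,\eta,N_0,T_0>0$ such that, for $T\ge T_0$ and $0<\delta\le1$:*

1. *if $\Pi=\{uu\}$, then $\delta/C\le\mathcal R_\Pi\le C(\delta+1/T)$ for all $N$;*
2. *otherwise, $\mathcal R_\Pi\ge\eta/2$ whenever $N\ge N_0$ and $\delta\ge CTe^{-\eta N}$.*

Both statements are proved in Appendix B.

**Remark 3.** Case (a) holds even if the estimator is told the graph, and case (b) even if it is told $\sigma$ and $B$. Stability is not claimed in case (a). That case includes the rotational coupling simulated by Rybalko and Fradkov, when its angle and strength are unknown: take $B_{uu}=B_{vv}=1$ and $B_{uv}=-B_{vu}=\tan\phi$ for two angles $\phi\in(0,\pi/2)$.

**Remark 4.** The coupling hypothesis of Rybalko and Fradkov is $\sigma<\varepsilon b/r$, where $r$ bounds the quadratic form of the coupling. Here $r=O(N)$, and $\kappa$ can be taken as small as we like. The examples therefore satisfy this hypothesis.

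## 5 Conclusion

For bounded records with activity bounded below, the permitted entries of the unknown coupling matrix decide whether accuracy can be independent of the network size. With voltage coupling it can, and the linear dependence on the noise is optimal. With any other pattern, some networks require exponentially precise sensors or exponentially long records, whatever the algorithm.

Two questions remain open. One is whether the exponential order in Corollary 3 is the true one. The other is what happens when $B$ is known exactly, has a nonzero first row, and is not of the form $\operatorname{diag}(B_{uu},0)$.

## Appendix A. Proof of Theorem 1

Constants depend only on $\mathcal P$ and $R$. Put $K=\sigma B_{uu}L$, a real symmetric semidefinite matrix. We write
$$
\hat F(\nu)=\int Fe^{-i\nu t}dt,\qquad \|F\|_T^2=\frac1T\int\|F\|^2dt,\qquad m_F(E)=\frac1{2\pi T}\int_E\|\hat F\|^2d\nu .
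$$
The measures $m_Y$ and $m_Q$ are even and have bounded total mass.

### A.1 The regression

Multiply (1) by $e^{-i\nu t}$, integrate over $[0,T]$ and eliminate $w$. For $\nu\ne0$ this gives
$$
(K+h)\hat Y+\gamma\hat Q=\rho,\qquad h(\nu)=i\nu-1+\frac{\varepsilon}{i\nu+\beta},\tag{A1}
$$
$$
\rho=\rho_0-e^{-i\nu T}\rho_T,\qquad \rho_t(\nu)=y(t)-\frac{w(t)-\mu\mathbf 1/(i\nu)}{i\nu+\beta}.
$$
In particular $\|\rho\|\le C(1+1/|\nu|)$, independently of $K$. Since $\langle K\hat Y,\hat Y\rangle$ is real,
$$
\nu\Bigl(1-\frac{\varepsilon}{\nu^2+\beta^2}\Bigr)\|\hat Y\|^2+\gamma\operatorname{Im}\langle\hat Q,\hat Y\rangle=\operatorname{Im}\langle\rho,\hat Y\rangle.\tag{A2}
$$
Define
$$
dm=\frac{\nu^2\,dm_Y}{(1+\nu^2)^4(\nu^2+\beta^2)},\qquad J_j=\int\nu^{2j}dm\quad(0\le j\le4).
$$
By Plancherel's theorem, $M_j=J_{j+1}+\beta^2J_j$ and
$$
S_j=\frac1{2\pi T}\int\frac{\nu^{2j+1}}{(1+\nu^2)^4}\operatorname{Im}\langle\hat Q,\hat Y\rangle\,d\nu .
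$$
For $j\le3$, the components of $\nu^{2j+1}(1+\nu^2)^{-4}\rho_t(\nu)$ are strictly proper rational functions with poles only at $\pm i$ and $i\beta$. They are Fourier transforms of functions with $L^1$ norm at most $C$, and $Y$ is bounded. Integrating (A2) against $\nu^{2j+1}(1+\nu^2)^{-4}/(2\pi T)$ therefore gives
$$
\gamma S_j=-M_j+\varepsilon J_j+O(1/T),\qquad j=0,\dots,3.\tag{A3}
$$
It follows that the first three expressions in (4) are $O(1/T)$ for exact data and the true $\vartheta$. So is the fourth, as one sees by averaging both equations of (1) over nodes and time and eliminating $\langle\!\langle w\rangle\!\rangle$.

Let $\Phi$ be the matrix with rows $(M_j,S_{j+1},S_j)$, $j=0,1,2$. By (A3), for $\xi\in\mathbb R^3$,
$$
(\Phi\xi)_j=\int\nu^{2j}g_\xi(\nu^2)\,dm+O(|\xi|/T),
$$
$$
g_\xi(x)=\xi_1(x+\beta^2)-\gamma^{-1}(\xi_2x+\xi_3)(x+\beta^2-\varepsilon).
$$
The polynomials $x+\beta^2$ and $x+\beta^2-\varepsilon$ are coprime. Hence the linear map $\Xi$ from $\xi$ to the coefficients of $g_\xi$ is invertible, uniformly on $\mathcal P$. Thus
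$$
\Phi=H\Xi+O(1/T),\qquad H=(J_{i+j})_{i,j=0}^2\ge0.\tag{A4}
$$
Let $\lambda$ be the least eigenvalue of $H$, and put $\Delta=\lambda+1/T$. Note that $\Delta\le C$.

**Proposition 4.** *There is an absolute constant $q_0$ such that $\alpha^{q_0}\le C\Delta$.*

We first deduce the theorem. The filters in (2) have bounded frequency responses, so noise changes $M_j$, $S_j$ and the two averages by $O(\delta)$. The expressions (4) are therefore $O(\delta+1/T)$ at $\vartheta$, and hence also at the minimizer $\hat\vartheta$. Subtract the two and use (A4) and the boundedness of $\hat\zeta-\zeta$:
$$
\Delta\,|\hat\zeta-\zeta|\le C(\delta+1/T).
$$
On $\mathcal P$, the triple $(\gamma,\beta,\varepsilon)$ is a Lipschitz function of $\zeta$. The last expression in (4) gives $|\hat\mu-\mu|\le C(|\hat\zeta-\zeta|+\delta+1/T)$. Proposition 4 now yields Theorem 1. ∎

### A.2 Proof of Proposition 4

If $\lambda$ is close to zero, the spectrum of $Y$ is concentrated near zero and near at most two positive frequencies. We show that cubing excludes these two frequencies, starting with the higher one.

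Let $0<\tau\le1$ be a free parameter. Call a quantity *small* if it is at most $C\Delta^s\tau^{-q}$ for some absolute constants $s,q>0$. Finite sums and fixed positive powers of small quantities are small.

*Step 1: high frequencies.* For $|\nu|\ge C$, (A2) gives $\|\hat Y\|\le C(\|\hat Q\|+1)/|\nu|$. Together with the bound on the total mass, this gives
$$
m_Y(|\nu|\ge\Lambda)\le C/\Lambda\qquad(\Lambda>0).\tag{A5}
$$

*Step 2: $Q$ has little spectrum where $Y$ has little.* We claim that, for $\Lambda\ge1$ and $E\subset\{\tau\le|\nu|\le\Lambda\}$,
$$
m_Q(E)\le C(\Lambda/\tau)\,\bigl(m_Y(E)+1/T\bigr)^{1/4}.\tag{A6}
$$
Let $K_+=\sigma|B_{uu}|L$. Integrating $\frac12\frac d{dt}\|y\|^2=\langle y-\gamma y^3-w-Ky,y\rangle$ gives $\int_0^T\langle K_+y,y\rangle dt\le CT$. The Laplacian form is a sum over edges, and $|y_j^3-y_k^3|\le3R^2|y_j-y_k|$. Therefore
$$
\frac1{2\pi T}\int\langle K_+\hat Q,\hat Q\rangle\,d\nu=\frac1T\int_0^T\langle K_+y^3,y^3\rangle\,dt\le C.
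$$
On $E$ we have $|h|\le C\Lambda$ and $\|\rho\|\le C/\tau$. Pairing (A1) with $\hat Y$ and applying the Cauchy–Schwarz inequality gives
$$
\frac1{2\pi T}\int_E\langle K_+\hat Y,\hat Y\rangle\,d\nu\le C(\Lambda/\tau)\,m_Y(E)^{1/2}.
$$
Pairing (A1) with $\hat Q$ gives
$$
\gamma\|\hat Q\|^2\le\bigl(|h|\|\hat Y\|+\|\rho\|\bigr)\|\hat Q\|+\langle K_+\hat Y,\hat Y\rangle^{1/2}\langle K_+\hat Q,\hat Q\rangle^{1/2}.
$$
Integrating over $E$ and using the two preceding bounds proves (A6).

*Step 3: an isolated top band is small.* Let $\ell\in\{\tau,14\tau\}$, $\xi\ge13\ell$ and $I=[\xi-\ell,\xi+\ell]$. We claim that if $D=m_Y\bigl((\xi-12\ell,\infty)\setminus I\bigr)$ is small, then so is $m_Y(I)$.

Filter $Y$ with two trapezoidal Fourier multipliers:

- for $Z$, the multiplier is $1$ on $I$ and $0$ outside $[\xi-2\ell,\xi+2\ell]$;
- for $Y_-$, it is $1$ for $|\nu|\le\xi-12\ell$ and $0$ for $|\nu|\ge\xi-11\ell$.

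Up to modulation, each kernel is a difference of two multiples of Fejér kernels. Their $L^1$ norms are at most $3$ and $2\xi/\ell$. So the components of $Y_*=Y_-+Z+\bar Z$ are bounded by $C\xi/\ell$. Also $\|Y-Y_*\|_T^2\le2D$, whence
$$
\|Q-Y_*^3\|_T\le C(\xi/\ell)^2D^{1/2}.
$$
The spectrum of $Z^3$ lies in $E=[3\xi-6\ell,3\xi+6\ell]$. Every other term of $Y_*^3$ contains a factor $Y_-$ or $\bar Z$, so its spectrum lies in $\nu\le2(\xi+2\ell)+\xi-11\ell=3\xi-7\ell$. Thus
$$
\|Z^3\|_T\le m_Q(E)^{1/2}+C(\xi/\ell)^2D^{1/2}.
$$
Since $m_Y(E)\le D$, (A6) bounds the right side by a small quantity times a power of $1+\xi$.

We have $(NT)^{-1}\sum_k\int|Z_k|\,dt\le3R$. Hölder's inequality between $L^1$ and $L^6$ then gives
$$
m_Y(I)\le\|Z\|_T^2\le C\|Z^3\|_T^{2/5}\le(1+\xi)^qD',
$$
where $D'$ is small and $q$ is absolute. By (A5), also $m_Y(I)\le C/(1+\xi)$. These two bounds imply $m_Y(I)\le C(D')^{1/(q+1)}$, which proves the claim.

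*Step 4: there are at most two bands.* Choose a real polynomial $g$ of degree at most two, with unit coefficient vector, such that $\int g(\nu^2)^2dm=\lambda$. Let $\nu_1\le\nu_2$ be the square roots of the moduli of its roots, with $0$ in place of a missing root. Put
$$
\Omega=\{\nu\ge\tau:\ |\nu-\nu_1|\ge\tau,\ |\nu-\nu_2|\ge\tau\}.
$$
For $\nu\in\Omega$ and any root $x_i$ we have $|\nu^2-x_i|\ge\tau^2$. Hence $|\nu^2-x_i|/(1+|x_i|)\ge\tau^2/(2+\nu^2)$. The leading coefficient of $g$ has modulus at least $1/\prod_i(1+|x_i|)$, so $|g(\nu^2)|\ge\tau^4/(2+\nu^2)^2$. With (A5), this gives
$$
m_Y(\Omega)\le C\lambda(\Lambda/\tau)^{18}+C/\Lambda\qquad(\Lambda\ge1).
$$
Taking $\Lambda=\max(1,\Delta^{-1/19})$ shows that $m_Y(\Omega)$ is small.

We now show that $m_Y(|\nu|\ge200\tau)$ is small. There are three cases.

- If $\nu_2<182\tau$, then $[200\tau,\infty)\subset\Omega$.
- If $\nu_2\ge182\tau$ and $\nu_2-\nu_1<13\tau$, apply Step 3 with $\xi=\nu_2$ and $\ell=14\tau$. This covers both bands.
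- Otherwise apply Step 3 with $\xi=\nu_2$ and $\ell=\tau$. If $\nu_1\ge13\tau$, apply it once more with $\xi=\nu_1$.

Consequently
$$
\alpha^2=\int\frac{\nu^2}{(1+\nu^2)^4}\,dm_Y\le C\tau^2+C\Delta^s\tau^{-q}.
$$
The choice $\tau=\min(1,\Delta^{s/(q+2)})$ completes the proof. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

Constants may now depend on $\vartheta_0$, $B$ and $\tilde B$, but not on $N$. Write the limit cycle as $X_0(\omega_0t)$, where $X_0=(y_0,w_0)$ is $2\pi$-periodic. Let $\Psi$ be the periodic solution of
$$
\omega_0\Psi'=-Df_{\vartheta_0}(X_0)^{\mathsf T}\Psi,\qquad \Psi\cdot X_0'=1.
$$

### B.1 Rotating waves

Put $\varphi_k=2\pi k/N$. For a symmetric set $\mathcal S\subset\mathbb Z_N$, join each node $k$ to the nodes $k+j$, $j\in\mathcal S\setminus\{0\}$, and let $\sigma=\kappa/N$. Then $x_k(t)=X(\omega t+\varphi_k)$ solves (1) if
$$
\omega X'=f_\vartheta(X)+\kappa B\,D_{\mathcal S}X,\qquad D_{\mathcal S}X(s)=\frac1N\sum_{j\in\mathcal S}\bigl[X(s+\varphi_j)-X(s)\bigr].\tag{B1}
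$$
We impose the phase condition $\int_0^{2\pi}y_0'(y-y_0)\,ds=0$ on $X=(y,w)$. For real $2\pi$-periodic functions put
$$
|X|_{j,\varrho}=\sum_n(1+|n|)^je^{\varrho|n|}|X^{(n)}|.
$$
Since $X_0$ is analytic, $|X_0|_{1,\varrho}<\infty$ for some $\varrho>0$, which we fix.

**Proposition 5.** *If $\epsilon_*=|\vartheta-\vartheta_0|+\kappa|B|$ is sufficiently small, the following holds uniformly in $N$ and $\mathcal S$. Equation (B1) and the phase condition have a solution with*
$$
|X-X_0|_{1,\varrho}+|\omega-\omega_0|\le C\epsilon_*.
$$
*Suppose that $(X_*,\omega_*)$ satisfies the phase condition and lies in a fixed small neighbourhood of $(X_0,\omega_0)$ for the norm $|\cdot|_{1,0}$. If its residual in (B1) has $|\cdot|_{0,0}$-norm at most $E$, then $|X_*-X|_{1,0}+|\omega_*-\omega|\le CE$.*

*Proof.* We argue with either weight, $\varrho$ or $0$. Regard (B1) and the phase condition as a map from the space with $j=1$ to the space with $j=0$, each times $\mathbb R$. The norm with $j=0$ is a Banach algebra norm, so this map is smooth.

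For $\epsilon_*=0$, its derivative at $(X_0,\omega_0)$ is a compact perturbation of the isomorphism $(\xi,\varpi)\mapsto(\omega_0\xi'+\xi,\varpi)$. It is also injective. Indeed, suppose $\omega_0\xi'-Df_{\vartheta_0}(X_0)\xi+\varpi X_0'=0$. Pairing with $\Psi$ gives $\varpi=0$. Then $\xi$ is a multiple of $X_0'$, and the phase condition gives $\xi=0$. So the derivative is invertible.

Shifts are isometries, so $D_{\mathcal S}$ has norm at most $2$. On a fixed ball, the perturbation therefore has size and Lipschitz constant $O(\epsilon_*)$. The contraction principle gives a unique solution in a small ball, together with a uniform Lipschitz bound for the inverse map. By uniqueness, the two weights give the same solution. ∎

Let $\bar X=(\bar y,\bar w)$ denote the mean of $X$. If $d$ divides $N$, averaging over the subgroup $d\mathbb Z_N$ keeps only the harmonics divisible by $N/d$. Hence, in the norm $|\cdot|_{0,0}$,
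$$
D_{d\mathbb Z_N}X=\frac1d(\bar X-X)+O\bigl(e^{-\varrho N/d}\,|X|_{0,\varrho}\bigr).\tag{B2}
$$

### B.2 The two networks

In both cases let $(X,\omega)$ be the wave of the first network, and put $\tilde\gamma=\gamma_0$.

*Case (a).* Take $\mathcal S=\mathbb Z_N$ for both networks. The mean of the second equation of (B1) gives $\mu_0=\varepsilon_0\bar y-\beta_0\bar w$. By (B2), up to $O(e^{-\varrho N})$,
$$
\begin{aligned}
\omega y'&=y-\gamma_0y^3-\bar w-(1+\kappa B_{uv})(w-\bar w)-\kappa B_{uu}(y-\bar y),\\
\omega w'&=(\varepsilon_0-\kappa B_{vu})(y-\bar y)-(\beta_0+\kappa B_{vv})(w-\bar w).
\end{aligned}
$$
Put $g=(1+\kappa B_{uv})/(1+\kappa\tilde B_{uv})$ and
$$
\tilde\beta=\beta_0+\kappa(B_{vv}-\tilde B_{vv}),\qquad\tilde\varepsilon=\kappa\tilde B_{vu}+g(\varepsilon_0-\kappa B_{vu}),\qquad\tilde\mu=\tilde\varepsilon\bar y-\tilde\beta\bar w .
$$
Substitution shows that $X_*=(y,\ \bar w+g(w-\bar w))$, with the same $\omega$, solves (B1) for $(\tilde\vartheta,\tilde B)$ up to $O(e^{-\varrho N})$. Moreover,
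$$
\tilde\varepsilon-\varepsilon_0=\kappa\bigl[(\tilde B_{vu}-\varepsilon_0\tilde B_{uv})-(B_{vu}-\varepsilon_0B_{uv})\bigr]+O(\kappa^2).
$$

*Case (b).* Take a closed arc $I\subset(0,\pi)$ of positive length and an integer $d\ge3$. They are specified in B.3; for $B$ on the exceptional line, any choice will do. Put
$$
\mathcal S=\{j\notin d\mathbb Z_N:\ \varphi_j\in I\cup(-I)\},\qquad\tilde{\mathcal S}=\mathcal S\cup d\mathbb Z_N.
$$
For large $N$, the set $\mathcal S$ contains two consecutive integers, so both graphs are connected. Put
$$
\tilde\varepsilon=\varepsilon_0+\frac\kappa dB_{vu},\qquad\tilde\beta=\beta_0-\frac\kappa dB_{vv},\qquad\tilde\mu=\mu_0+\frac\kappa d(B_{vu}\bar y+B_{vv}\bar w).
$$
The first row of $B$ vanishes, so $f_{\tilde\vartheta}(x)=f_{\vartheta_0}(x)+\frac\kappa dB(x-\bar X)$. By (B2), the added edges cancel this change. Thus $X_*=X$ solves (B1) for $(\tilde\vartheta,B,\tilde{\mathcal S})$ up to $O(e^{-\varrho N/d})$.

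*Both cases.* For small $\kappa$ we have $\kappa/C\le|\tilde\vartheta-\vartheta_0|\le C\kappa$. The function $X_*$ has first component $y$, so it satisfies the phase condition, and it lies within $O(\kappa)$ of $X_0$. Proposition 5 gives an exact wave $(\tilde X,\tilde\omega)$ of the second network within $O(e^{-\varrho N/d})$ of $(X_*,\omega)$. Once $\kappa$ is fixed, this proves (5); the factor $1+t$ accounts for $\tilde\omega-\omega$.

Both profiles and both frequencies are within $O(\kappa)$ of those of the limit cycle. By (3), for small $\kappa$ and $T\ge T_0$ both solutions are records with activity at least $\alpha_0$.

### B.3 Stability in case (b)

Define
$$
\chi(\psi)=\frac1{2\pi}\int_0^{2\pi}\Psi(s)\cdot BX_0'(s+\psi)\,ds,
$$
and let $\chi_e$ be its even part.

*The exceptional line.* For $n\ne0$, the equations for $w_0$ and $\Psi_2$ give
$$
w_0^{(n)}=\frac{\varepsilon_0\,y_0^{(n)}}{in\omega_0+\beta_0},\qquad\Psi_1^{(n)}=(in\omega_0-\beta_0)\Psi_2^{(n)}.
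$$
Hence
$$
\chi^{(n)}=in\,\overline{\Psi_2^{(n)}}\,y_0^{(n)}\Bigl(B_{vu}+\frac{\varepsilon_0B_{vv}}{in\omega_0+\beta_0}\Bigr).
$$
As $(B_{vu},B_{vv})$ ranges over $\mathbb R^2$, the last factor ranges over $\mathbb C$. Suppose $\chi_e\equiv0$, that is, $\operatorname{Re}\chi^{(n)}=0$ for all $n$, for every such $B$. Then $\overline{\Psi_2^{(n)}}y_0^{(n)}=0$ for all $n\neq0$. This makes the mean of $\Psi\cdot X_0'$ zero, a contradiction. So $\chi_e\equiv0$ only on a proper subspace, which lies in a line. Let $B$ be outside that line.

*A uniform gap.* The function $\chi_e$ is nonzero and has mean zero, so we can choose $I$ on which $\chi_e>0$. Let $l$ be the number of points $\varphi_j$ in $I$. For $0<|n|\le N/2$,
$$
\Bigl|\frac1l\sum_{\varphi_j\in I}e^{in\varphi_j}\Bigr|\le\frac N{2|n|l}.
$$
For large $N$, this is at most $1/2$ once $|n|$ exceeds a constant. For each of the finitely many remaining $n$, the left side tends to $|\sin(n|I|/2)|/(|n||I|/2)<1$. Hence there is $\eta_1>0$ such that, for large $N$ and all $n\not\equiv0\pmod N$,
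$$
\frac1N\sum_{\varphi_j\in I\cup(-I)}\chi_e(\varphi_j)(1-\cos n\varphi_j)\ge2\eta_1.\tag{B3}
$$
Choose $d\ge3$ with $2\max|\chi|/d\le\eta_1$. The sets $\mathcal S$ and $\tilde{\mathcal S}$ differ from the index set in (B3) only within $d\mathbb Z_N$. So the corresponding sums over them are at least $\eta_1$.

*Floquet multipliers.* Consider either network, and call its set $\mathcal S$. In the time $s=\omega t$, the variational equation along the wave is an $O(\kappa)$ perturbation of $N$ uncoupled copies of the variational equation along $X_0$. Here and below, operator bounds hold in both $\ell^2$ and $\ell^\infty$, uniformly in $N$.

At node $k$, use the basis formed by $X_0'(\varphi_k)$ and the unit stable Floquet vector. Let $m_0\in(0,1)$ be the stable multiplier of the cycle. By Duhamel's formula, the monodromy matrix is
$$
\begin{pmatrix}\mathrm{Id}+\kappa\mathcal E+O(\kappa^2)&O(\kappa)\\O(\kappa)&m_0\,\mathrm{Id}+O(\kappa)\end{pmatrix},\tag{B4}
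$$
where $\mathcal E=O(1)$. The off-diagonal entries of $\mathcal E$ are $\mathcal E_{k,k+j}=2\pi\chi(\varphi_j)/(\omega_0N)$ for $j\in\mathcal S$, and zero otherwise.

The tangent vector of the wave is fixed by (B4). Its coordinates are $(\mathbf 1+O(\kappa),O(\kappa))$ in $\ell^\infty$, so the row sums of $\mathcal E$ are $O(\kappa)$. After moving a diagonal matrix into the $O(\kappa^2)$ term, we may take these sums to be zero. Then $\mathcal E$ is circulant, hence normal, with eigenvalues
$$
\Lambda_n=\frac{2\pi}{\omega_0N}\sum_{j\in\mathcal S}\chi(\varphi_j)(e^{in\varphi_j}-1).
$$
We have $\Lambda_0=0$. Since $\mathcal S$ is symmetric, the gap gives $\operatorname{Re}\Lambda_n\le-2\pi\eta_1/\omega_0$ for all other $n$. For small $\kappa$, the matrix $\mathrm{Id}+\kappa\mathcal E$ therefore has the simple eigenvalue $1$, and its other eigenvalues lie in a disc $|z|\le1-\eta_2\kappa$ with $\eta_2>0$.

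For $|z|\ge(1+m_0)/2$, take the Schur complement with respect to the lower right block of (B4). It shows that any eigenvalue in this region is within $O(\kappa^2)$ of the spectrum of the normal matrix $\mathrm{Id}+\kappa\mathcal E$. This remains true as the $O(\cdot)$ terms in (B4) are scaled continuously to zero. Hence exactly one multiplier, counted with multiplicity, lies near $1$, and it is the trivial one. All others have modulus at most $1-\eta_2\kappa/2$. The Andronov–Witt theorem gives exponential orbital stability.

The constants were chosen in the order $I$, $d$, $\kappa$, $N_0$. This completes the proof of Theorem 2. ∎

### B.4 Proof of Corollary 3

If the potentials of two records differ by at most $\delta$, they can produce the same measurements. Every estimator then errs on one of them by at least half the distance between their parameters.

In part 1, the upper bound is Theorem 1. For the lower bound, put all nodes synchronously on the limit cycle, and compare the scales $c$ and $c(1+\eta_3\delta)$ for a small fixed $\eta_3>0$. Both are records in the class. Their potentials differ by at most $\delta$, and their values of $\gamma$ differ by at least $\delta/C$.

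In part 2, let $B$ have a single nonzero entry, located in $\Pi\setminus\{uu\}$, and let $\tilde B=2B$. Theorem 2(a) applies, and (5) gives the claim. ∎

## References

Angulo MT, Moreno JA, Barabási A-L, Liu Y-Y (2015) Fundamental limitations of network reconstruction. arXiv:1508.03559

Boyd S, Sastry SS (1986) Necessary and sufficient conditions for parameter convergence in adaptive control. Automatica 22:629–639

Ermentrout GB (1985) The behavior of rings of coupled oscillators. J Math Biol 23:55–74

Gill J, Li JS (2025) Identifying network structure of nonlinear dynamical systems: contraction and Kuramoto oscillators. arXiv:2509.13505

Nechaeva AA, Plotnikov SA (2026) FitzHugh–Nagumo model identification using the output measurement. arXiv:2612.20591

Nolte G, Bai O, Wheaton L, Mari Z, Vorbach S, Hallett M (2004) Identifying true brain interaction from EEG data using the imaginary part of coherency. Clin Neurophysiol 115:2292–2307

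Rybalko A, Fradkov A (2023) Identification of two-neuron FitzHugh–Nagumo model based on the speed-gradient and filtering. Chaos 33:083126

Rybalko A, Fradkov A (2025) Parameter estimation of the network of FitzHugh-Nagumo neurons based on the speed-gradient and filtering. arXiv:2502.15923

Rybalko A, Fradkov A (2026) Estimating FitzHugh–Nagumo network parameters under bounded disturbances. Int J Bifurcation Chaos 36:2650117

Shahrampour S, Preciado VM (2013) Topology identification of directed dynamical networks via power spectral analysis. arXiv:1308.2248

Wiley DA, Strogatz SH, Girvan M (2006) The size of the sync basin. Chaos 16:015103
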